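\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\err}{\operatorname{err}}

\title{Principal Component Projection with Optimal Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The polynomial method of Farnham, Shen and Suter for principal component projection (PCP) is tested by its error relative to the projected vector, but its guarantee is relative to the input vector. In this paper, we determine how small the first kind of error can be made, assuming exact arithmetic and a spectral gap around the threshold. We show that, in dimension much larger than $n^2$, the best randomized adaptive algorithm with $n$ matrix-vector products has asymptotically the same worst-case error as the best polynomial of degree $n$ in a weighted approximation problem on two intervals. We then find the error of that polynomial up to a factor $1+o(1)$, as its errors on both intervals tend to zero. The formula is uniform in the size of the projected vector, which may be exponentially small in $n$. It is also uniform in the threshold and the gap, provided that the gap is at most a constant times the length of each interval. It extends the unweighted formula of Eremenko and Yuditskii, and it gives the optimal number of products together with its second-order term.
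\end{abstract}

\section{Introduction}
Let $A$ be a real matrix with $d$ columns and $\|A\|\le 1$. Let $P$ be the orthogonal projector onto the eigenvectors of $B=A^\top A$ whose eigenvalues exceed a threshold $\lambda$. Principal component projection (PCP) is the task of computing $P\chi$ for a given vector $\chi$. Throughout, the spectrum of $B$ is assumed to lie in $E=E_0\cup E_1$, where
\begin{equation}\label{eq:E}
E_0=[0,(1-\gamma)\lambda],\qquad E_1=[(1+\gamma)\lambda,1],\qquad 0<\gamma<1,\quad 0<(1+\gamma)\lambda<1 .
\end{equation}

Frostig, Musco, Musco and Sidford \cite{FMMS} showed that PCP needs no eigenvectors: it suffices to apply a polynomial approximation of a step function to $r_\lambda(B)$, where $r_\lambda(x)=x/(x+\lambda)$ is evaluated by ridge regression. Faster methods followed in \cite{AL,MMS,JS}. Farnham, Shen and Suter \cite{FSS} replaced $r_\lambda$ by a linear or quadratic polynomial, so that their algorithm \texttt{PolyPCP} uses nothing but products with $B$. They prove that its output $\xi$ satisfies $\|\xi-P\chi\|\le\epsilon\|\chi\|$. Their experiments, however, report the relative projection error
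\begin{equation}\label{eq:FSSerr}
\|\xi-P\chi\|/\|P\chi\| .
\end{equation}
The two measures are far apart when the overlap $\rho=\|P\chi\|/\|\chi-P\chi\|$ is small. This is a common situation: a random vector has $\rho\approx\sqrt{\operatorname{rank}(P)/d}$ when few components are kept.

We ask for the smallest relative error that any algorithm can guarantee with $n$ products. To reach relative error $\epsilon$, a polynomial has to be within $\epsilon\rho$ of $0$ on $E_0$, but only within $\epsilon$ of $1$ on $E_1$. So there are two things to do. One is to show that nothing is better than a polynomial. The other is to solve an approximation problem whose weights may differ by a factor exponential in the degree.

For equal weights the approximation problem is well understood. Fuchs \cite{Fuchs} found the order of the error on fixed intervals. Eremenko and Yuditskii \cite{EY07,EY11} found its exact asymptotics, which contain an oscillating ratio of theta functions. In filter design, Shen and Strang \cite{SS} derived the asymptotics for equal ripples, while unequal ripples are commonly handled by empirical rules such as Kaiser's \cite{Kaiser}. For unequal weights, potential theory with an external field \cite{ST} indicates the exponential rate of the error, but not the factor in front of it.

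As for general algorithms, the optimality of polynomial methods among deterministic ones goes back to the work of Nemirovsky on linear equations \cite{Nem}. Reductions of randomized algorithms to block Krylov methods were developed in \cite{Chewi,BN}. The version for general matrix functions, due to Derezi\'nski, Epperly and Meyer \cite[Theorem~2.4]{DEM}, passes through trace estimation. It turns inapproximability to accuracy $\alpha$ in degree $n$ into a lower bound of $\lfloor n/2\rfloor$ products in dimension of order $n^6/\alpha^2$. A factor of two in the degree is too much to lose here.

The results of this paper are the following.
\begin{itemize}
\item Let $\cE_n(\rho)$ be the optimal error in the weighted approximation problem. We show that every randomized adaptive algorithm with $n$ products has worst-case relative error at least $\sqrt{1-\sigma}\,\cE_n(\rho)$, already in dimension $O(n^2/\sigma)$. No product is lost, and the dimension does not depend on $\rho$ or on the accuracy (Theorem~\ref{thm:oracle}).

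\item We give an explicit formula for $\cE_n(\rho)$, accurate to a factor $1+O(M^{-1/2})$. Here $e^{-M}$ is roughly the larger of the errors on the two intervals, and $M$ must exceed a constant. The constants depend only on a bound for the ratio of the gap to the shorter interval, so they are absolute for $\lambda,\gamma\le1/2$ (Theorem~\ref{thm:main}). The asymptotics of \cite{EY11} concern the case of $\rho=1$ and fixed intervals.

\item We deduce the optimal number of products for small $\epsilon$ and $\rho\le 1$ (Theorem~\ref{thm:count}). For fixed $\epsilon$ and $\rho\to0$, its second term has the order $\log^{1/3}(1/\rho)$. In that limit, followed by $\gamma\to0$, the best method for absolute error can be improved by the factor $\pi$ and no more. For \texttt{PolyPCP} with its linear polynomial, its prescribed degree and $\lambda\le 1/2$, the factor is $\pi\sqrt{2(1-\lambda)/\lambda}$. The overlap need not be known in advance (Proposition~\ref{prop:alg}).
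\end{itemize}

Section~\ref{sec:prel} fixes the model and collects facts about two intervals. Section~\ref{sec:oracle} reduces general algorithms to polynomials, and Section~\ref{sec:poly} solves the polynomial problem. Section~\ref{sec:count} counts products and compares them with ridge regression calls. Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}
The arguments apply to any two intervals $E_0=[e_1,e_2]$ and $E_1=[e_3,e_4]$ with $e_1<e_2<e_3<e_4$. We call $(e_2,e_3)$ the gap, and we let $H$ be the function equal to $j$ on $E_j$. The matrix $B$ is any real symmetric matrix with spectrum in $E$, and $P=H(B)$. In the case \eqref{eq:E}, every such matrix is $A^\top A$ with $A=B^{1/2}$.

\subsection{The relative error}
An algorithm receives $\chi$ and $E$. It asks for products $Bv$, with vectors $v$ that it may choose adaptively and at random, and it returns a vector $\xi$. All other computation is free and exact.

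\begin{definition}
For $P\chi\ne0$, the overlap of the input is $\|P\chi\|/\|(I-P)\chi\|$, and the relative error of $\xi$ is
$$
\err(\xi)=\frac{\max\{\|P(\xi-\chi)\|,\ \|(I-P)\xi\|\}}{\|P\chi\|}.
$$
\end{definition}

The inequality $\err(\xi)\le\epsilon$ is the definition of a $(\gamma,\epsilon)$-approximate PCP used in \cite{FSS}, with $\|P\chi\|$ in place of $\|\chi\|$. The quantity \eqref{eq:FSSerr} lies between $\err(\xi)$ and $\sqrt2\err(\xi)$.

\subsection{Quantities attached to two intervals}
Let $R(x)=\prod_{i=1}^4(x-e_i)$, which is positive on the gap, and put
$$
J=\int_{e_2}^{e_3}\frac{dx}{\sqrt{R(x)}},\qquad
T=\frac1J\int_{E_0}\frac{dx}{\sqrt{|R(x)|}},\qquad
s_*=\frac1J\int_{e_2}^{e_3}\frac{x\,dx}{\sqrt{R(x)}} .
$$
For $s$ in the gap, define
$$
a_0(s)=\int_{e_2}^{s}\frac{s-x}{\sqrt{R(x)}}\,dx,\qquad
a_1(s)=\int_{s}^{e_3}\frac{x-s}{\sqrt{R(x)}}\,dx,\qquad
\omega(s)=\frac1J\int_s^{e_3}\frac{dx}{\sqrt{R(x)}},
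$$
and $g=\omega a_0+(1-\omega)a_1$. Directly from the definitions,
\begin{equation}\label{eq:ident}
a_0-a_1=J(s-s_*),\qquad a_0'=J(1-\omega),\qquad a_1'=-J\omega,\qquad g'=\frac{s_*-s}{\sqrt{R(s)}} .
\end{equation}
With $\bar e=(e_2+e_3)/2$, we measure the size of the gap by
$$
K=\frac{e_3-e_2}{\min\{|E_0|,|E_1|\}},\qquad h=\frac{e_3-\bar e}{\sqrt{(\bar e-e_1)(e_4-\bar e)}}<1 .
$$
For the intervals \eqref{eq:E} we have $h=\gamma\sqrt{\lambda/(1-\lambda)}$, and $K=2\gamma/(1-\gamma)$ if $\lambda\le1/2$.

We fix a number $K_0$ and assume $K\le K_0$. Unless stated otherwise, all constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $K_0$. The approximation problem and our formulas for it are invariant under increasing affine changes of variable. We call $E$ \emph{normalized} if $e_2=-1$ and $e_3=1$. In that case $|e_1|,e_4\ge1+2/K$ and $h^{-2}=|e_1|e_4$.

\begin{lemma}\label{lem:size}
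Let $E$ be normalized, $s=\cos\theta$ with $0<\theta<\pi$, and $\Delta=\operatorname{dist}(s,E)$. Up to factors $e^{O(K)}$,
\begin{gather*}
\sqrt{R(s)}=\frac{\sin\theta}{h},\quad J=\pi h,\quad \omega(s)=\frac\theta\pi,\quad 1-\omega(s)=1-\frac\theta\pi,\quad g(s)=h\sin\theta,\\
a_0(s)=h(\sin\theta+(\pi-\theta)\cos\theta),\qquad a_1(s)=h(\sin\theta-\theta\cos\theta).
\end{gather*}
In particular, $h\sqrt{R(s)}\asymp\sin\pi\omega(s)\asymp\Delta^{1/2}$ and $\min_j a_j(s)\asymp h\Delta^{3/2}$. Moreover, $T\gtrsim1$.
\end{lemma}
\begin{proof}
Write $R(x)=(1-x^2)Q(x)$ with $Q(x)=(x-e_1)(e_4-x)$. Then $Q(0)=h^{-2}$, and $|Q'/Q|\le K/2$ on the gap. So we may replace $Q$ by $h^{-2}$ in the integrals defining $J$, $\omega$, $1-\omega$, $a_0$ and $a_1$, whose integrands are positive. The substitution $x=\cos\phi$ gives the formulas. For $-1-2/K\le x\le-1$ we have $|R(x)|\le2x^2/h^2$. Hence $JT\ge 2^{-1/2}h\log(1+2/K)$.
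\end{proof}

\subsection{Potentials and Green functions}
We use standard facts of potential theory \cite[Chapter~II]{ST}. For $s$ in the gap, let
$$
d\mu_s(x)=\frac{|x-s|}{\pi\sqrt{|R(x)|}}\,dx\quad(x\in E),\qquad U(z)=\int\log\Big|\frac{z-t}{s-t}\Big|\,d\mu_s(t).
$$
Let $\mathcal R$ be the branch of $\sqrt R$ on $\mathbb C\setminus E$ with $\mathcal R(z)\sim z^2$ at infinity. It is negative on the gap. By Stieltjes inversion, $\int(z-t)^{-1}d\mu_s(t)=(z-s)/\mathcal R(z)$. It follows that $\mu_s$ is a probability measure and that
\begin{equation}\label{eq:mu}
\int\frac{d\mu_s(t)}{s-t}=0,\qquad \int\frac{d\mu_s(t)}{(s-t)^2}=\frac1{\sqrt{R(s)}},\qquad U=-a_j(s)\ \text{ on } E_j .
\end{equation}

Let $G(z,y)$ be the Green function of $\overline{\mathbb C}\setminus E$ with pole $y$, extended by zero on $E$, and let $\nu_y$ be the harmonic measure at $y$. For real $y\notin E$,
\begin{equation}\label{eq:bal}
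\int\log|z-t|\,d\nu_y(t)=\log|z-y|+G(z,y)-G(y,\infty).
\end{equation}
The density of $\nu_y$ is smooth inside $E$ and is $O_y(|R|^{-1/2})$. For real $D\notin[e_1,e_4]$ there is a point $c_D$ in the gap such that
\begin{equation}\label{eq:dens}
d\nu_D(x)=\frac{\sqrt{R(D)}}{|D-c_D|}\cdot\frac{|x-c_D|}{\pi|D-x|\sqrt{|R(x)|}}\,dx .
\end{equation}
This is the formula for the equilibrium measure of two intervals, after the substitution $x\mapsto1/(x-D)$.

The Schwarz--Christoffel integral $\zeta(z)=J^{-1}\int_{e_3}^z dx/\mathcal R(x)$ maps $\overline{\mathbb C}\setminus E$ conformally onto the strip $0<\re\zeta<1$ modulo $2iT$. It sends the gap to $(0,1)$, and $\overline{\mathbb R}\setminus[e_1,e_4]$ to $(0,1)+iT$. Thus $\omega(y)=\re\zeta(y)=\nu_y(E_0)$ extends the function $\omega$ defined above. Put
$$
\Theta(u,v)=\sum_{m\ge1}\frac{2\sin m\pi u\,\big(\sin m\pi v-e^{-m\pi T}\sin m\pi u\big)}{m\sinh m\pi T}.
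$$
Since $T\gtrsim1$, the function $\Theta$ and its first derivatives are $O(1)$.

\begin{lemma}\label{lem:green}
Let $s$ be in the gap, $D\in\mathbb R\setminus[e_1,e_4]$, $u=\omega(s)$ and $v=\omega(D)$. Let $G_0(s)=\lim_{z\to s}(G(z,s)+\log|z-s|)$. Then
$$
e^{G(s,D)-G_0(s)}=\frac{\pi\, e^{\Theta(u,v)}}{2J\sqrt{R(s)}\,\sin\pi u}.
$$
\end{lemma}
\begin{proof}
The Green function of the strip at the points $u$ and $v+iy$ is
$$
\frac12\log\frac{\cosh\pi y-\cos\pi(u+v)}{\cosh\pi y-\cos\pi(u-v)}=\sum_{m\ge1}\frac2m\,e^{-m\pi|y|}\sin m\pi u\,\sin m\pi v .
$$
Summing over the odd multiples $y$ of $T$ gives $G(s,D)=\sum_m 2\sin m\pi u\sin m\pi v/(m\sinh m\pi T)$. Summing over the even multiples, and using $|\zeta'(s)|=1/(J\sqrt{R(s)})$ in the singular term, gives
$$
G_0(s)=\log\frac{2J\sqrt{R(s)}\sin\pi u}{\pi}+\sum_{m\ge1}\frac{2e^{-m\pi T}\sin^2m\pi u}{m\sinh m\pi T}.\qedhere
$$
\end{proof}

\section{Optimality of Polynomials for PCP}\label{sec:oracle}
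In this section we pose the polynomial problem and show that it governs all algorithms. For a real polynomial $q$, let $\delta_j(q)=\max_{E_j}|q-H|$. Define
\begin{equation}\label{eq:problem}
\cE_n(\rho)=\min_{\deg q\le n}\max\{\delta_0(q)/\rho,\ \delta_1(q)\},\qquad N(\epsilon,\rho)=\min\{n:\cE_n(\rho)\le\epsilon\}.
\end{equation}
If $q$ attains the first minimum, then $\xi=q(B)\chi$ costs $n$ products, and $\err(\xi)\le\cE_n(\rho)$ on every input of overlap at least $\rho$. The converse uses randomly rotated matrices with repeated eigenvalues, as in \cite{Chewi,BN,DEM}.

\begin{theorem}\label{thm:oracle}
Let $n\ge0$, $\rho>0$, $0<\sigma<1$ and $d\ge(n+2)\lceil10(n+1)/\sigma\rceil$. There is a distribution on inputs $(B,\chi)$ of dimension $d$ and overlap $\rho$ on which every algorithm with at most $n$ products has
$$
\err(\xi)\ge\sqrt{1-\sigma}\;\cE_n(\rho)
$$
with probability at least $1-e^{-n-1}$.
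\end{theorem}
\begin{proof}
(i) \emph{The input.} Let $W=1/\rho$ on $E_0$ and $W=1$ on $E_1$, and let $q^*$ solve \eqref{eq:problem}. By Chebyshev's alternation theorem, $W(q^*-H)$ takes the values $\pm\cE_n(\rho)$ with alternating signs at some points $y_1<\dots<y_{n+2}$ of $E$. Choose $\pi_i>0$ with sum one, proportional to $1/(W(y_i)\prod_{l\ne i}|y_i-y_l|)$. A divided difference of order $n+1$ annihilates polynomials of degree at most $n$. Hence the sum $\sum_i(-1)^i\pi_iW(y_i)(q-H)(y_i)$ is the same for all such $q$, and its modulus is $\cE_n(\rho)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dual}
\sum_i\pi_iW(y_i)^2(q-H)(y_i)^2\ge\cE_n(\rho)^2>0\qquad(\deg q\le n).
\end{equation}
Taking $q=0$ and $q=1$ shows that $\Pi_j=\sum_{y_i\in E_j}\pi_i$ is positive for $j=0,1$.

Let $\Lambda$ be a $d\times d$ diagonal matrix with eigenvalues $y_i$, each of multiplicity at least $10(n+1)/\sigma$. For $y_i\in E_j$, choose an eigenvector $\chi_i$ for $y_i$ with $\|\chi_i\|^2=\pi_iW(y_i)^2/\Pi_j$, and let $\chi^\circ=\sum_i\chi_i$. The input is $B=O\Lambda O^\top$ and $\chi=O\chi^\circ$, where $O$ is a Haar orthogonal matrix. It satisfies $\|P\chi\|=1$ and $\|(I-P)\chi\|=1/\rho$.

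(ii) \emph{The form of the output.} Fix the random seed of the algorithm. Let $v_1,\dots,v_n$ be its queries, let $v_{n+1}=\xi$, and put
$$
S_t=\operatorname{span}\{\chi^\circ,\ O^\top v_l,\ \Lambda O^\top v_l:\ l\le t\}.
$$
We reveal $O$ in stages. First we reveal $O\chi^\circ$. In stage $t$ we reveal $O^\top v_t$, and then the image of $\Lambda O^\top v_t$ under $O$, which is $Bv_t$. Each step reveals the image or the preimage of a vector that is already determined. By invariance of the Haar measure, after stage $t$ the matrix $O$ is conditionally uniform among the orthogonal matrices with the revealed restriction to $S_t$.

At that point $v_{t+1}$ is determined. So the component of $O^\top v_{t+1}$ in $S_t^\perp$ has known length and uniformly distributed direction. We may generate this direction by projecting a fresh standard Gaussian vector $z_{t+1}$ onto $S_t^\perp$. Then $z_1,\dots,z_{n+1}$ are independent, and $O^\top v_{t+1}\in S_t+\mathbb Rz_{t+1}$.

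Let $Z_i$ be the span of the components of $z_1,\dots,z_{n+1}$ in the $i$-th eigenspace of $\Lambda$. The space $Z=\bigoplus_iZ_i$ is invariant under $\Lambda$. By induction, $S_t\subset\{q(\Lambda)\chi^\circ:\deg q\le t\}+Z$. Therefore $O^\top\xi\in q(\Lambda)\chi^\circ+Z$ for some random polynomial $q$ of degree at most $n$.

(iii) \emph{The error.} Each $Z_i$ is a uniformly random subspace of dimension $n+1$ in its eigenspace. The squared length of the projection of a fixed unit vector onto a uniformly random $k$-dimensional subspace of $\mathbb R^m$ exceeds $10k/m$ with probability at most $e^{k(1-10+\log10)/2}\le e^{-3k}$ \cite[Lemma~2.2]{DG}. Hence, except with probability $(n+2)e^{-3(n+1)}\le e^{-n-1}$, we have $\operatorname{dist}(\chi_i,Z_i)^2\ge(1-\sigma)\|\chi_i\|^2$ for all $i$. The $i$-th component of $O^\top(\xi-P\chi)$ lies in $(q-H)(y_i)\chi_i+Z_i$. Thus
$$
\err(\xi)^2\ge\Pi_0\|(I-P)\xi\|^2+\Pi_1\|P(\xi-\chi)\|^2\ge(1-\sigma)\sum_i\pi_iW(y_i)^2(q-H)(y_i)^2,
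$$
and \eqref{eq:dual} finishes the proof.
\end{proof}

Letting $\sigma\to0$, we see that when the dimension is unrestricted, exactly $N(\epsilon,\rho)$ products are necessary and sufficient for relative error $\epsilon$ with probability $1/2$ on all inputs of overlap $\rho$.

\section{The Optimal Polynomial of Degree $n$}\label{sec:poly}
The polynomials of \cite{FSS} pass from $0$ to $1$ at the middle of the gap. We let this transition take place at an arbitrary point $s$ of the gap, which trades accuracy on one interval for accuracy on the other. We construct an interpolant of the step function whose error nearly equioscillates on both intervals. This one construction gives both the upper and the lower bound.

In this section $E$ is normalized. Given $n$ and $s$, put
$$
k(s)=n\mu_s(E_0)+\omega(s),\qquad u=\omega(s),\qquad v=k(s)-\lfloor k(s)\rfloor,\qquad M=n\min\{a_0(s),a_1(s)\},
$$
and
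\begin{equation}\label{eq:amp}
\widehat\delta_j(n,s)=\sqrt{\frac{\pi}{2n}}\;\frac{\exp\big(-na_j(s)+\Theta(u,v)\big)}{J\,R(s)^{1/4}\,\sin\pi u},\qquad j=0,1 .
\end{equation}
We also write $\mu=\mu_s$, $a_j=a_j(s)$, $\Delta=\operatorname{dist}(s,E)$, and
$$
\ell=R(s)^{1/4}/\sqrt n,\qquad \eta=\ell/\Delta .
$$
The length $\ell$ will be the width of the transition. By Lemma~\ref{lem:size},
\begin{equation}\label{eq:scales}
\eta^{-2}\asymp M\asymp nh\Delta^{3/2}\le nh\le n,\qquad \widehat\delta_j(n,s)\asymp M^{-1/2}e^{-na_j}.
\end{equation}
We assume that $M$ exceeds a large constant, so that $\eta$ is small. In Subsections~\ref{sub:nodes} and~\ref{sub:nodal} we also assume
\begin{equation}\label{eq:generic}
\eta\le v\le1-\eta,\qquad v\ne\omega(\infty).
\end{equation}
This assumption is removed in the proof of Theorem~\ref{thm:main}.

\subsection{The Interpolation Nodes}\label{sub:nodes}
By \eqref{eq:generic}, there is a real point $D\notin[e_1,e_4]$ with $\omega(D)=v$. The signed measure
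$$
\tau=n\mu+\nu_s-\nu_D
$$
has total mass $n$, and $\tau(E_0)=k(s)-v$ is an integer. Correcting a fractional mass by one zero outside $E$ is the device of Akhiezer and Widom \cite{Widom}, and the corresponding point appears in \cite{EY11}. We write the estimates for $D>e_4$. The case $D<e_1$ follows by reflection.

\begin{lemma}\label{lem:pos}
We have $\nu_D\le\frac n2\mu$ and $n(U(D)+a_1)\gtrsim1/\eta$.
\end{lemma}
\begin{proof}
Let
$$
I=\int_{e_4}^D\frac{dx}{\sqrt{(x-e_1)(x-e_4)}},\qquad Y=\sqrt{(D-e_1)(D-e_4)},
$$
so that $Y/(D-e_4)=\coth(I/2)$. For $x\ge e_4$ and $|c|\le1$ we have $x-c\asymp\sqrt{x^2-1}\asymp x\ge 1$. Hence $\eta\le\omega(D)=J^{-1}\int_{e_4}^Ddx/\sqrt R\lesssim I/h$, and \eqref{eq:scales} gives $nI\gtrsim1/\eta$. Since $U(D)+a_1=\int_{e_4}^D(x-s)\,dx/\sqrt R\asymp I$, the second claim follows.

For $x\in E$ we have $|x-c_D|\le|x-s|+2$ and $(D-x)+|x-s|\ge D-s$. So \eqref{eq:dens} gives
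$$
\frac{d\nu_D}{d\mu}(x)\lesssim\frac{Y}{D-x}\Big(1+\frac1{|x-s|}\Big)
\le\frac{Y}{D-x}+\frac{Y}{D-s}\Big(\frac1{D-x}+\frac1{|x-s|}\Big)
\lesssim\coth\frac I2+\frac{Y}{D\Delta}.
$$
Here $\coth(I/2)\lesssim1+1/I\lesssim n\eta$. Also $Y/D\le(1+|e_1|/D)^{1/2}\le\sqrt2/h$, and $1/(h\Delta)\lesssim n\eta^2$ by \eqref{eq:scales}. Thus $d\nu_D/d\mu\lesssim n\eta$, which is at most $n/2$ for small $\eta$.
\end{proof}

Consequently $\tau$ has a positive density inside $E$. For $x\in E$, let $\vartheta(x)$ be the $\tau$-mass of the segment between $s$ and $x$. Let $x_1,\dots,x_n$ be the points of $E$ where $\vartheta\in\mathbb Z+\frac12$. Exactly $\tau(E_j)\ge1$ of them lie in $E_j$. Define
$$
w(z)=\frac{z-D}{s-D}\prod_{i=1}^n\frac{z-x_i}{s-x_i}.
$$
Let $p$ be the polynomial of degree at most $n$ that equals $0$ at the zeros of $w$ to the left of $s$, and $1$ at the zeros to the right of $s$.

\subsection{The Nodal Polynomial}\label{sub:nodal}
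We compare $w$ with the functions
$$
F(z)=\frac{z-D}{s-D}\exp\int\log\frac{z-t}{s-t}\,d\tau(t),\qquad \Phi(z)=\frac{F(z)}{z-s},
$$
where the logarithm is the principal one. Since $\tau(E_0)$ and $\tau(E_1)$ are integers, $F$ is analytic on $\mathbb C\setminus E$. Its only zero is $D$, and it is continuous up to $E$ from either half-plane. By \eqref{eq:bal},
\begin{equation}\label{eq:logPhi}
\log|\Phi(z)|=nU(z)+G(z,s)-G(z,D)+G(s,D)-G_0(s).
\end{equation}
So on $E_j$ the modulus of $\Phi$ is the constant $c_j=\exp(-na_j+G(s,D)-G_0(s))$. The two boundary values of $\Phi$ at $x\in E_j$ are
\begin{equation}\label{eq:bv}
\sgn(x-s)\,c_j\,e^{\pm i\pi\vartheta(x)} .
\end{equation}
Lemmas~\ref{lem:size} and~\ref{lem:green} give
\begin{equation}\label{eq:cj}
\sqrt{2/\pi}\;\ell c_j=\widehat\delta_j(n,s),\qquad \ell c_j\lesssim\eta .
\end{equation}
The next lemma says that $1/F$ is close to a Gaussian on the vertical line through $s$.

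\begin{lemma}\label{lem:F}
For real $x,y$ with $|x|\le1$,
$$
|F(s+\ell(x+iy))|\gtrsim(1+y^2)^4,\qquad \Big|\frac1{F(s+i\ell y)}-e^{-y^2/2}\Big|\lesssim\frac{\eta}{(1+y^2)^2}.
$$
\end{lemma}
\begin{proof}
Let $\tau'$ be $\tau$ plus a unit mass at $D$, and let $\varphi(t)=\ell/(s-t)$. Then $|\varphi|\le\eta\le1/4$ on the support of $\tau'$, and $\log F(s+\ell z)=\int\log(1+z\varphi)\,d\tau'$ for $|\re z|\le 1$. The measure $\tau'-n\mu$ has total variation at most $3$. Hence \eqref{eq:mu} gives
$$
\Big|\int\varphi\,d\tau'\Big|\le3\eta,\qquad\Big|\int\varphi^2\,d\tau'-1\Big|\le3\eta^2\le\frac12 .
$$
Using $(1+x\varphi)^2\le2$, and then $16\varphi^2\le1$ and the concavity of the logarithm, we get
$$
\log|1+(x+iy)\varphi|\ge\log(1+x\varphi)+\tfrac12\log(1+y^2\varphi^2/2)\ge x\varphi-\varphi^2+8\varphi^2\log(1+y^2/32).
$$
Integration against the positive measure $\tau'$ proves the first bound.

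Next, $|\log(1+it)-it-t^2/2|\le|t|^3/3$ for real $t$. Thus $\log F(s+i\ell y)=y^2/2+O(\eta(1+|y|^3))$. The second bound now follows from the first and from the inequality $|e^{-z}-e^{-z'}|\le|z-z'|\max\{|e^{-z}|,|e^{-z'}|\}$.
\end{proof}

The key step is that replacing $\tau$ by point masses costs only a factor $1+O(\eta^2)$, uniformly up to the endpoints of $E$.

\begin{lemma}\label{lem:w}
On the line $s+i\mathbb R$ we have $w=F\cdot(1+O(\eta^2))$. For $x\in E_j$,
$$
\frac{w(x)}{x-s}=2c_j\sgn(x-s)\cos(\pi\vartheta(x))\,\big(1+O(\eta^2)\big).
$$
\end{lemma}
\begin{proof}
(i) \emph{Two domains.} Let $\cD_0=\{\re z<s-\ell\}$. Let $\cD_1$ be the half-plane $\{\re z>s+\ell\}$ with the closed disc $|z-D|\le(D-e_4)/2$ removed. Put $\psi_j=c_j^2/\Phi^2$. On the lines $z=s+\ell(\pm1+iy)$, Lemma~\ref{lem:F} and \eqref{eq:cj} give
\begin{equation}\label{eq:psi}
|\psi_j(z)|\lesssim\eta^2(1+y^2)^{-7}.
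\end{equation}
On the circle we have $|z-t|\ge e_4-t$ for all $t\in E$. Applying \eqref{eq:bal} at $z$ and at $e_4$, and then Lemma~\ref{lem:pos}, we obtain
$$
G(z,D)=\log2+\int\log\frac{|z-t|}{e_4-t}\,d\nu_D(t)\le\log2+\frac n2\,(U(z)+a_1).
$$
The function $U+a_1$ is increasing and concave on $[e_4,\infty)$ and vanishes at $e_4$. So on the circle $U(z)+a_1\ge U(\re z)+a_1\ge\frac12(U(D)+a_1)$. By \eqref{eq:logPhi} and Lemma~\ref{lem:pos},
\begin{equation}\label{eq:psi2}
|\psi_1(z)|\le4e^{-n(U(D)+a_1)/2}\lesssim\eta^2\quad\text{on the circle}.
\end{equation}
Moreover, $|\psi_j|=1$ on $E_j$, and $\psi_j$ decays like $|z|^{-2n}$ at infinity. By the maximum principle, $|\psi_j|<1$ in $\cD_j\setminus E_j$. Hence the principal branch of $\log(1+\psi_j)$ is analytic there.

(ii) \emph{A factorization.} We have $w=FW_0W_1$, where
$$
W_j(z)=\prod_{x_i\in E_j}\frac{z-x_i}{s-x_i}\cdot\exp\Big(-\int_{E_j}\log\frac{z-t}{s-t}\,d\tau(t)\Big).
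$$
The function $W_j$ is analytic and has no zeros on the simply connected domain $\overline{\mathbb C}\setminus E_j$. So $W_j=W_j(\infty)e^{f_j}$, with $f_j$ analytic on that domain and $f_j(\infty)=0$.

By \eqref{eq:bv}, the function $\Phi(1+\psi_j)=\Phi+c_j^2/\Phi$ has the same boundary value
\begin{equation}\label{eq:cos}
2c_j\sgn(x-s)\cos\pi\vartheta(x)
\end{equation}
on both sides of $E_j$. It therefore continues analytically across $E_j$. Its zeros on $E_j$ are the nodes $x_i$, and they are simple because $\vartheta'(x_i)\ne0$. It follows that
$$
\frac{W_j}{1+\psi_j}=\frac{w}{(z-s)\,W_{1-j}\,(\Phi+c_j^2/\Phi)}
$$
continues analytically, without zeros, across $E_j$. It has an analytic logarithm in a simply connected neighborhood of $E_j$, and this neighborhood stays connected when $E_j$ is removed. Hence $f_j-\log(1+\psi_j)$ continues analytically to all of $\cD_j$.

(iii) \emph{A Cauchy integral.} Write $\log(1+\psi_j)$ on $\partial\cD_j$ as $f_j-(f_j-\log(1+\psi_j))$. The first term is analytic outside $\cD_j$, the second is analytic inside, and both decay at least like $1/|z|$. By Cauchy's formula, the integral
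$$
\cC_j(z)=\frac1{2\pi i}\int_{\partial\cD_j}\frac{\log(1+\psi_j(t))}{t-z}\,dt
$$
equals $-f_j$ outside $\overline{\cD_j}$, and equals $\log(1+\psi_j)-f_j$ in $\cD_j$. Since $W_j(s)=1$, we conclude that
$$
W_j=e^{\cC_j(s)-\cC_j}\ \text{ outside }\overline{\cD_j},\qquad W_j=(1+\psi_j)\,e^{\cC_j(s)-\cC_j}\ \text{ in }\cD_j .
$$
A point $z$ of $E\cup(s+i\mathbb R)$ is at distance at least $\ell$ from the two lines, and its distance from the circle is at least the radius. So \eqref{eq:psi} and \eqref{eq:psi2} give $\cC_j(z)=O(\eta^2)$. Both claims follow from $w=FW_0W_1$ and \eqref{eq:cos}.
\end{proof}

\subsection{The Optimal Error}
We can now compute the error of the interpolant.

\begin{proposition}\label{prop:equi}
Suppose that $M$ exceeds a large constant and that \eqref{eq:generic} holds. Then, for $x\in E_j$,
$$
H(x)-p(x)=\sgn(x-s)\,\widehat\delta_j(n,s)\cos(\pi\vartheta(x))\,\big(1+O(\eta)\big).
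$$
Moreover, $0\le p\le1$ on the gap.
\end{proposition}
\begin{proof}
Both sides vanish at the nodes, so let $w(x)\ne0$. The residues of $z\mapsto w(x)/(w(z)(z-x))$ in the half-plane $\re z>s$ add up to $H(x)-p(x)$. This gives Hermite's formula
$$
H(x)-p(x)=\frac{\ell}{2\pi}\,\frac{w(x)}{x-s}\int_{-\infty}^\infty\frac{dy}{w(s+i\ell y)\,\big(1-i\ell y/(x-s)\big)} .
$$
We have $(1-i\ell y/(x-s))^{-1}=1+O(\eta|y|)$. By Lemmas~\ref{lem:F} and~\ref{lem:w}, the integral is $\sqrt{2\pi}+O(\eta)$. The first claim follows from Lemma~\ref{lem:w} and \eqref{eq:cj}.

By Rolle's theorem, $p'$ vanishes between any two consecutive zeros of $w$ that lie on the same side of $s$. This accounts for $n-1$ zeros of $p'$, hence for all of them. So $p$ increases from $0$ to $1$ between the two nodes next to the gap.
\end{proof}

The bound $0\le p\le1$ shows that $p$ also treats eigenvalues inside the gap as the definition of approximate PCP in \cite{FSS} requires. We come to the main result.

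\begin{theorem}\label{thm:main}
For every $K_0$ there is $M_0$ with the following property. Let $K\le K_0$, $n\ge1$ and $\rho>0$. Suppose that
$$
s=s_*+\frac{\log(1/\rho)}{nJ}
$$
lies in the gap and that $M=n\min\{a_0(s),a_1(s)\}\ge M_0$. Let $u=\omega(s)$, and let $v$ be the fractional part of $n\mu_s(E_0)+u$. Then
$$
\cE_n(\rho)=\sqrt{\frac{\pi}{2n}}\;\frac{\exp\big(-na_1(s)+\Theta(u,v)\big)}{J\,R(s)^{1/4}\,\sin\pi u}\;\Big(1+O(M^{-1/2})\Big),
$$
where the implied constant depends only on $K_0$.
\end{theorem}
\begin{proof}
We first move $s$ slightly so that \eqref{eq:generic} holds. For $|s'-s|\le\Delta/2$,
$$
k'(s')=\frac{nJT}\pi-\frac1{J\sqrt{R(s')}}\gtrsim nh ,
$$
because the first term is $\gtrsim nh$ and the second is $\asymp\Delta^{-1/2}\lesssim nh/M$. Choose $v'\in[2\eta,1-2\eta]$ with $|v'-v|\le3\eta$ and $v'\ne\omega(\infty)$. Then there is a point $s'$ with $k(s')=\lfloor k(s)\rfloor+v'$ and
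$$
|s'-s|\lesssim\eta/(nh)\lesssim\eta^3\Delta .
$$
Between $s$ and $s'$, the functions $\log R$, $\omega$ and $\log\sin\pi\omega$ have derivatives $O(1/\Delta)$ by Lemma~\ref{lem:size}, and $|na_j'|\le nJ\lesssim nh$ by \eqref{eq:ident}. So the value of $\eta$ at $s'$ is at most $2\eta$, and \eqref{eq:generic} holds at $s'$. Since $\Theta$ is Lipschitz, we also have $\widehat\delta_j(n,s')=\widehat\delta_j(n,s)(1+O(\eta))$.

Write $\widehat\delta_j=\widehat\delta_j(n,s)$. By \eqref{eq:ident} and the choice of $s$, we have $\widehat\delta_0=\rho\,\widehat\delta_1$. Let $p$ be the interpolant constructed at $s'$. Proposition~\ref{prop:equi} shows at once that $\cE_n(\rho)\le(1+O(\eta))\widehat\delta_1$.

For the lower bound we use the argument of de la Vall\'ee Poussin. The function $\vartheta$ takes integer values at $\tau(E_j)+1$ points of $E_j$, that is, at $n+2$ points in all. At those in $E_j$ we have $|H-p|\ge(1-C\eta)\widehat\delta_j$. The signs of $H-p$ at these points alternate within each interval. They also alternate across the gap, being negative at $e_2$ and positive at $e_3$. Suppose that $\deg q\le n$ and $\delta_j(q)<(1-C\eta)\widehat\delta_j$ for $j=0,1$. Then $q-p=(H-p)-(H-q)$ changes sign $n+1$ times, which is impossible. Hence $\cE_n(\rho)\ge(1-C\eta)\widehat\delta_1$. Finally, $\eta\asymp M^{-1/2}$ by \eqref{eq:scales}.
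\end{proof}

\section{Products and Ridge Regression Calls in PCP}\label{sec:count}
This section turns Theorem~\ref{thm:main} into a count of products and compares the count with \texttt{PolyPCP} and with ridge regression. We let $0<\rho\le1$ and write
$$
b=\log(1/\epsilon),\qquad L=\log(1/\rho),\qquad \bar a=a_0(e_3)=J(e_3-s_*).
$$

\begin{theorem}\label{thm:count}
Let $K\le K_0$ and $0<\rho\le 1$, and let $\epsilon$ be smaller than a constant depending on $K_0$. Then there is $b'=b-\frac12\log b+O(1)$ for which the following statements hold.
\begin{enumerate}
\item[(i)] The optimal number of products is
$$
N(\epsilon,\rho)=\min_{e_2<x<e_3}\frac{b'+L\,\omega(x)}{g(x)}=\frac{e^{O(K)}}{h}\min_{0<\theta<\pi}\frac{b'+L\theta/\pi}{\sin\theta}.
$$
\item[(ii)] If $E$ is fixed and $b/L$ is small enough, then, with constants depending on $E$,
$$
N(\epsilon,\rho)=\frac{L}{\bar a}+J\Big(\frac{9|R'(e_3)|}{16\,\bar a^4}\Big)^{1/3}L^{1/3}b^{2/3}\,\Big(1+O\Big(\frac{\log b}b+\Big(\frac bL\Big)^{2/3}\Big)\Big).
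$$
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For real $t>L/\bar a$, the point $s_t=s_*+L/(tJ)$ lies in the gap. Put $m(t)=ta_1(s_t)$. By \eqref{eq:ident}, the function $x\mapsto tg(x)-L\omega(x)$ has derivative $t(s_t-x)/\sqrt{R(x)}$, and its value at $s_t$ is $m(t)$. Therefore
\begin{equation}\label{eq:m}
m(t)=\max_{e_2<x<e_3}\big(tg(x)-L\omega(x)\big),\qquad 0<m'(t)=g(s_t)\lesssim1 ,
\end{equation}
and $m$ increases from $0$ to $\infty$. Since $L\ge0$, we have $a_1(s_n)\le a_0(s_n)$, so the quantity $M$ of Theorem~\ref{thm:main} is $m(n)$. That theorem and \eqref{eq:scales} give
$$
\cE_n(\rho)\asymp m(n)^{-1/2}e^{-m(n)}\qquad\text{whenever } m(n)\ge M_0 .
$$
The increments of $m(n)$ are bounded. So there are integers $n_-$ and $n_+$ with $m(n_\pm)=b-\frac12\log b+O(1)$ and $\cE_{n_+}(\rho)\le\epsilon<\cE_{n_-}(\rho)$. As $\cE_n(\rho)$ is nonincreasing in $n$, the number $N=N(\epsilon,\rho)$ lies between them. Take $b'=m(N)$. The first formula is then \eqref{eq:m}, and the second follows from Lemma~\ref{lem:size}.

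(ii) Let $y=e_3-s_N$. We have
$$
L=N(\bar a-Jy),\qquad b'=Na_1(s_N),\qquad a_1(s_N)=\tfrac43|R'(e_3)|^{-1/2}y^{3/2}(1+O(y)).
$$
The first two equations give $a_1(s_N)\le\bar ab'/L$, so $y\lesssim(b/L)^{2/3}$ by Lemma~\ref{lem:size}. All three together give $y=(\frac34\bar a|R'(e_3)|^{1/2}b'/L)^{2/3}(1+O(y))$. It remains to substitute this into $N-L/\bar a=LJy\,\bar a^{-2}(1+O(y))$.
\end{proof}

Multiplying $\epsilon$ by a constant changes $b'$ by $O(1)$. So Theorem~\ref{thm:count} also gives the optimal count for the error measure \eqref{eq:FSSerr}. For the same reason, by Theorem~\ref{thm:oracle} with $\sigma=1/2$, it gives the optimal count in every dimension $d\ge20N(N+1)$.

We now compare with earlier methods. Fix $\lambda\le1/2$ and a small $\epsilon$, let $\rho\to0$, and then let $\gamma\to0$. The optimal count is asymptotic to $L/(\pi h)$. A method with a guarantee of the form $\|\xi-P\chi\|\le\epsilon'\|\chi\|$ has to be run with $\epsilon'\asymp\epsilon\rho$ for that guarantee to give relative error $\epsilon$. By Theorem~\ref{thm:count} with overlap one, the best such method takes asymptotically $L/h$ products, which is $\pi$ times the optimum. With its linear polynomial, \texttt{PolyPCP} is prescribed $2n+1$ products, where
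$$
n=\frac1{\sqrt2\alpha}\log\frac3{\epsilon'\alpha^2},\qquad\alpha=\frac{\lambda\gamma}{1-\lambda}
$$
\cite[Section~5]{FSS}. This is asymptotically $\pi\sqrt{2(1-\lambda)/\lambda}$ times the optimum.

The results apply as well to algorithms that use only exact ridge regression calls $v\mapsto r_\lambda(B)v$, because $r_\lambda(B)$ is an arbitrary symmetric matrix with spectrum in $r_\lambda(E_0)\cup r_\lambda(E_1)$. For these two intervals, with $\lambda\le 1/2$ fixed and $\gamma\to0$, we have $K\to0$ and $h\sim\frac\gamma2\sqrt{(1+\lambda)/(1-\lambda)}$. So as $\gamma,\epsilon\to0$, the optimal number of calls divided by the optimal number of products tends to $2\sqrt{\lambda/(1+\lambda)}$, uniformly in $\rho\le1$. In \cite{FSS} one call is priced at two products. At that price, the best method using only ridge regression is the cheaper one for $\lambda<1/15$ and the more expensive one for $\lambda>1/15$. The switching point obtained in \cite{FSS} for the particular algorithms studied there tends to $1/9$.

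Finally, Algorithm~\ref{alg:rel} shows that the overlap need not be known. Its polynomials $q_n$ depend only on $E$ and $\epsilon$.

\begin{algorithm}[h]
\caption{\texttt{RelPCP}$(B,\chi,E,\epsilon)$}\label{alg:rel}
\For{$n=0,1,2,\dots$}{
compute $B^n\chi$, which takes one new product if $n\ge1$\;
let $q_n$ minimize $\delta_0(q)$ subject to $\deg q\le n$ and $\delta_1(q)\le\epsilon$\;
$\xi\leftarrow q_n(B)\chi$\;
\lIf{$(1+2\epsilon)\,\delta_0(q_n)\|\chi\|\le\epsilon\|\xi\|$}{\Return $\xi$}
}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Let $0<\epsilon<1$. On an input of overlap $\rho>0$, \texttt{RelPCP} returns $\xi$ with $\err(\xi)\le\epsilon$ after at most $N(\epsilon,\rho')$ products, where
$$
\rho'=\frac{1-\epsilon}{1+2\epsilon}\cdot\frac{\rho}{\sqrt{1+\rho^2}}=\rho\,\big(1-O(\epsilon+\rho^2)\big).
$$
\end{proposition}
\begin{proof}
Write $\delta=\delta_0(q_n)$. In every step, $\|P(\xi-\chi)\|\le\epsilon\|P\chi\|$ and $\|(I-P)\xi\|\le\delta\|\chi\|$. Hence
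$$
(1-\epsilon)\|P\chi\|\le\|\xi\|\le(1+\epsilon)\|P\chi\|+\delta\|\chi\| .
$$
If the test succeeds, the upper bound gives $\delta\|\chi\|\le\epsilon\|P\chi\|$, so $\err(\xi)\le\epsilon$. At $n=N(\epsilon,\rho')$ we have $\delta\le\epsilon\rho'$. Then $(1+2\epsilon)\delta\|\chi\|\le\epsilon(1-\epsilon)\|P\chi\|$, and the lower bound shows that the test succeeds.
\end{proof}

\section{Examples}\label{sec:ex}
The first example checks Theorem~\ref{thm:main} against a known case. Let $E=[-c,-1]\cup[1,c]$ and $\rho=1$. Then $s=0$, $u=1/2$, $\sqrt{R(s)}=c$ and $a_1(s)=\frac12\log\frac{c+1}{c-1}$. For $n=2m+1$ we have $v=0$, and the proof of Lemma~\ref{lem:green} shows that \eqref{eq:amp} equals $\sqrt{2c/(\pi n)}\,e^{-na_1(s)-G_0(s)}$. The number $e^{-G_0(s)}$ is the capacity of $\{1/x:x\in E\}$, which is $\sqrt{c^2-1}/(2c)$. So the best approximation of $\sgn=2H-1$ has error
$$
2\,\cE_{2m+1}(1)\sim\frac{\sqrt2\,(c-1)}{\sqrt{\pi c\,(2m+1)}}\Big(\frac{c-1}{c+1}\Big)^m,
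$$
in agreement with \cite[(1.1)]{EY11}.

The second example shows how the saving over the best method for absolute error builds up. Let $\gamma,\epsilon\to0$ with $\lambda$ and $x=L/b$ fixed. By Theorem~\ref{thm:count}(i), the ratio of the two counts tends to $(1+x)/\min_\theta\frac{1+x\theta/\pi}{\sin\theta}$. For $x>0$ the minimizer solves $\tan\theta-\theta=\pi/x$, and the transition takes place near $\lambda(1+\gamma\cos\theta)$. Evaluating these formulas gives the following values.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$\log(1/\rho)/\log(1/\epsilon)$ & $0$ & $1$ & $10$ & $100$ & $\to\infty$\\
\midrule
position $\cos\theta$ of the transition & $0$ & $0.22$ & $0.65$ & $0.90$ & $1$\\
factor saved & $1$ & $1.36$ & $2.23$ & $2.87$ & $\pi$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conc}
Under a spectral gap and in large dimension, Theorems~\ref{thm:oracle} and~\ref{thm:main} determine the smallest relative error of PCP with $n$ products up to a factor $1+o(1)$, as the errors on both intervals tend to zero. It is attained asymptotically by a polynomial whose transition moves toward the upper edge of the gap as the overlap shrinks. Adaptivity and randomness give nothing more in the worst case. We have not treated errors of order one, dimensions below the order of $n^2$, rounding errors, or algorithms that combine products with ridge regression calls or read individual rows of $A$ as in \cite{JS}.

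\begin{thebibliography}{99}
\bibitem{AL} Z.~Allen-Zhu and Y.~Li. Faster principal component regression and stable matrix Chebyshev approximation. In \emph{ICML}, 2017.
\bibitem{BN} A.~Bakshi and S.~Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. In \emph{FOCS}, 2023.
\bibitem{Chewi} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. In \emph{FOCS}, 2023.
\bibitem{DG} S.~Dasgupta and A.~Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms}, 22, 2003.
\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{EY07} A.~Eremenko and P.~Yuditskii. Uniform approximation of $\sgn x$ by polynomials and entire functions. \emph{J. Anal. Math.}, 101, 2007.
\bibitem{EY11} A.~Eremenko and P.~Yuditskii. Polynomials of the best uniform approximation to $\sgn(x)$ on two intervals. \emph{J. Anal. Math.}, 114, 2011. arXiv:1008.3765.
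\bibitem{FSS} S.~D. Farnham, L.~Shen, and B.~W. Suter. Principal component projection with low-degree polynomials. arXiv:1902.08656, 2019.
\bibitem{FMMS} R.~Frostig, C.~Musco, C.~Musco, and A.~Sidford. Principal component projection without principal component analysis. In \emph{ICML}, 2016.
\bibitem{Fuchs} W.~H.~J. Fuchs. On the degree of Chebyshev approximation on sets with several components. \emph{Izv. Akad. Nauk Armyan. SSR}, 13, 1978.
\bibitem{JS} Y.~Jin and A.~Sidford. Principal component projection and regression in nearly linear time through asymmetric SVRG. In \emph{NeurIPS}, 2019.
\bibitem{Kaiser} J.~F. Kaiser. Nonrecursive digital filter design using the $I_0$-sinh window function. In \emph{Proc. IEEE Int. Symp. Circuits and Systems}, 1974.
\bibitem{MMS} C.~Musco, C.~Musco, and A.~Sidford. Stability of the Lanczos method for matrix function approximation. In \emph{SODA}, 2018.
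\bibitem{Nem} A.~S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity}, 8, 1992.
\bibitem{ST} E.~B. Saff and V.~Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{SS} J.~Shen and G.~Strang. The asymptotics of optimal (equiripple) filters. \emph{IEEE Trans. Signal Process.}, 47, 1999.
\bibitem{Widom} H.~Widom. Extremal polynomials associated with a system of curves in the complex plane. \emph{Adv. Math.}, 3, 1969.
\end{thebibliography}

\end{document}
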